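\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Error bounds for scattered data with random noise]
{A projection based proof of the error bounds for Tikhonov regularization
of scattered data with random noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Cheng and Zhong reconstruct a function and its derivative from noisy
scattered samples by Tikhonov regularization in a small space of cubic splines.
They prove explicit error bounds on every interval where the histogram of the
observation points stays away from zero. We give a short, self-contained proof of
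these bounds, with the same hypotheses and the same constants. The regularized
solution is viewed as an orthogonal projection, so that its random error is bounded
by the dimension of the spline space. All the deterministic estimates come from one
application of the mean value theorem. For random observation points the proof also
lowers the required sample size from order $M^2$ to order $M\log M$, where $M$ is the
number of mesh cells.
\end{abstract}

\maketitle

\section{Introduction}

Let $f\in W^{2,2}(0,1)$ be an unknown function. At points $x_1,\dots,x_N\in[0,1]$ we
observe
\begin{equation}\label{eq:model}
  y_i=f(x_i)+\eta_i,\qquad
  \mathbb E[\eta_i]=0,\qquad \mathbb E[\eta_i\eta_j]=\sigma^2\delta_{ij},
\end{equation}
and the task is to recover $f$ and $f'$. Zhang, Cheng and Zhong \cite{ZCZ} do this
with a penalized cubic spline on $M$ equal cells; see \cite{CZZ} for a related method.
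Their main result, \cite[Theorem~3.16]{ZCZ}, bounds the $L^2$ errors of the function
and of its derivative on any interval that is well covered by observation points. It
needs no lower bound on the density of points elsewhere. A version for random points,
\cite[Theorem~3.21]{ZCZ}, is deduced from it.

The proof in \cite{ZCZ}, the only one we know, passes through fourteen preliminary
statements and meets two obstacles. First, the penalty matrix is singular. To estimate
the random error, it is perturbed, the solution is rewritten by the Woodbury identity,
an $N\times N$ matrix is diagonalized, and the perturbation is removed by Fatou's
lemma. Second, discrete and continuous norms must be compared. This is done in both
directions, with the help of an absorption argument and of quoted results on spline
interpolation and Sobolev interpolation.

We avoid the first obstacle by working in a space in which the samples and the second
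derivative of a function form one vector. There the regularized solution is an
orthogonal projection of rank at most $M+3$, and a single identity controls the whole
error. For the second, we compare $u'$ with the slope of a secant through two
observation points six cells apart. This gives the one norm comparison that is needed
directly. No lemma of \cite{ZCZ}, no spline theory and no eigenvalues are used.

The tools are classical. Writing a penalized fit as least squares with augmented data
is standard in ridge regression \cite{Marquardt}. The orthogonality in
Lemma~\ref{lem:spline} is due to Holladay and de Boor \cite{Holladay,deBoor}.
Inequalities of the type of Lemma~\ref{lem:sampling} are familiar from spline
smoothing \cite{Ragozin,Utreras}, and secant slopes are the usual way to bound an
intermediate derivative \cite[Chapter~5]{Adams}. The closest earlier arguments estimate
the error in an energy norm that combines the misfit and the penalty. We take this idea
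from Chen, Tuo and Zhang \cite{ChenTuoZhang} and Chen, Zhang and Zou
\cite[Theorem~2.3]{ChenZhangZou}; see also Huang and Su \cite{HuangSu}. Those works
rely on eigenvalue estimates, assume points that are quasi-uniform or have a density
bounded below on the whole domain, and leave the constants unspecified. They therefore
do not contain the local bounds considered here. Our last steps, interpolating to reach
the derivative and conditioning on random points, follow \cite{ZCZ}.

Section~\ref{sec:formulation} describes the regularized solution as a projection.
Section~\ref{sec:analysis} proves three lemmas and the main theorem, and then treats
random observation points. Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:sobolev} gives an explicit value for the Sobolev constant that occurs
in the statement of the theorem.

\section{Formulation of the problem}\label{sec:formulation}

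\subsection{Spline space and Tikhonov functional}

We write $\|\cdot\|_I$ for the norm of $L^2(I)$, omit the subscript when $I=(0,1)$, and
put $|u|_N^2=N^{-1}\sum_{i=1}^N u^2(x_i)$.

\begin{definition}
Let $d=1/M$. The \emph{cells} are $I_1=[0,d]$ and $I_j=((j-1)d,jd]$, $2\le j\le M$.
Let $S_M$ be the space of continuous functions on $[0,1]$ that are affine on each cell.
The space of cubic splines is $V_M=\{g\in C^2[0,1]: g''\in S_M\}$.
\end{definition}

Since $\dim S_M=M+1$, we have $\dim V_M=M+3$. As in \cite{ZCZ}, the regularized
solution $f_N$ minimizes over $V_M$ the functional
\begin{equation}\label{eq:J}
  J(g)=\frac1N\sum_{i=1}^N\big(g(x_i)-y_i\big)^2+\alpha_N\|g''\|^2,
  \qquad \alpha_N=\nu+d^4,\quad \nu=\frac{M\sigma^2}{N}.
\end{equation}
Throughout, $e_N=f_N-f$ and $F=\|f''\|$.

\subsection{The regularized solution as a projection}

Give $\mathcal H=\mathbb R^N\times L^2(0,1)$ the Hilbert norm
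\[
  \|(v,w)\|_{\mathcal H}^2=\frac1N\sum_{i=1}^N v_i^2+\alpha_N\|w\|^2 .
\]
For $u\in W^{2,2}(0,1)$ let $Tu=\big((u(x_i))_{i=1}^N,\,u''\big)$, so that
$\|Tu\|_{\mathcal H}^2=|u|_N^2+\alpha_N\|u''\|^2$. Let $\Pi$ be the orthogonal
projection of $\mathcal H$ onto $TV_M$, and write $y=(y_i)$, $\eta=(\eta_i)$.

We assume that at least two observation points are distinct; the hypotheses of the main
theorem guarantee this. Then $T$ is injective, since an affine function with two zeros
vanishes. Because $J(g)=\|Tg-(y,0)\|_{\mathcal H}^2$, the minimizer exists, is unique,
and satisfies
\begin{equation}\label{eq:projection}
  Tf_N=\Pi(y,0).
\end{equation}

\section{Theoretical analysis}\label{sec:analysis}

\subsection{The indicator function and three lemmas}

\begin{definition}
Let $N_j$ be the number of indices $i$ with $x_i\in I_j$. The \emph{indicator function}
$\rho_N$ equals $N_j/(Nd)$ on $I_j$. An interval $I'=(pd,qd)$ is \emph{admissible} if
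$p,q$ are integers with $0\le p<q\le M$ and $q-p\ge12$.
\end{definition}

In \cite{ZCZ} the last condition reads $q-p\ge2\sqrt{K_*}$ with $K_*=32$, which is the
same for integers. It implies $M\ge12$.

Let $W$ be a compact interval, let $a\ne b$ be points of $W$, and let
$u\in W^{2,2}(W)$. By the mean value theorem, $u'$ takes the value
$(u(b)-u(a))/(b-a)$ somewhere in $W$. Any two values of $u'$ on $W$ differ by at most
$\int_W|u''|\le|W|^{1/2}\|u''\|_W$. Hence
\begin{equation}\label{eq:secant}
  \max_W|u'|\le\frac{|u(a)|+|u(b)|}{|a-b|}+|W|^{1/2}\|u''\|_W .
\end{equation}
We apply this first at two observation points and then at two knots.

\begin{lemma}\label{lem:sampling}
If $I'$ is admissible and $\rho_N\ge\gamma>0$ on $I'$, then every $u\in W^{2,2}(0,1)$
satisfies
\[
  \|u\|_{I'}^2\le 3\gamma^{-1}|u|_N^2+455\,d^4\|u''\|^2 .
\]
\end{lemma}

\begin{proof}
Let $j$ range over $p+1,\dots,q$. The cell $I_j$ contains at least $N\gamma d$
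observations. Choose among them a point $z_j$ at which $|u|$ is smallest. Then
\begin{equation}\label{eq:best}
  d\sum_j u^2(z_j)\le\gamma^{-1}|u|_N^2 .
\end{equation}
Put $j^*=j+6$ if $j+6\le q$, and $j^*=j-6$ otherwise. As $q-p\ge12$, we have
$p<j^*\le q$. Let $W_j$ be the smallest closed interval containing $I_j\cup I_{j^*}$.
Then $|W_j|=7d$ and $|z_j-z_{j^*}|\ge5d$. For $x\in I_j$, \eqref{eq:secant} gives
\[
  |u(x)|\le|u(z_j)|+d\max_{W_j}|u'|
  \le\tfrac65|u(z_j)|+\tfrac15|u(z_{j^*})|+\sqrt{7d^3}\,\|u''\|_{W_j}.
\]
Since $\frac12(\frac65)^2+2(\frac15)^2+\frac15=1$, the Cauchy--Schwarz inequality yields
\[
  u^2(x)\le2u^2(z_j)+\tfrac12u^2(z_{j^*})+35d^3\|u''\|_{W_j}^2 .
\]
Integrate over $I_j$ and sum over $j$. Each index occurs at most twice as $j^*$, and each
cell lies in at most $13$ of the intervals $W_j$. So the lemma follows from
\eqref{eq:best}.
\end{proof}

\begin{lemma}\label{lem:spline}
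If $\rho_N\le\beta$ on $[0,1]$, then $f=s+r$ with $s\in V_M$, $r''\perp S_M$ in
$L^2(0,1)$, and $|r|_N^2\le\beta d^4F^2$.
\end{lemma}

\begin{proof}
Let $s''$ be the $L^2$ projection of $f''$ onto $S_M$, and let $s(0)=f(0)$,
$s'(0)=f'(0)$. Then $r=f-s$ satisfies $r''\perp S_M$ and $\|r''\|\le F$. The function
$t\mapsto(jd-t)_+$ belongs to $S_M$, so Taylor's formula gives
\[
  r(jd)=\int_0^1(jd-t)_+\,r''(t)\,dt=0,\qquad 0\le j\le M.
\]
By \eqref{eq:secant} at the endpoints of $I_j$, we have
$|r|\le d\sup_{I_j}|r'|\le d^{3/2}\|r''\|_{I_j}$ on $I_j$. Therefore
$|r|_N^2\le\sum_j(N_j/N)\,d^3\|r''\|_{I_j}^2\le\beta d^4F^2$.
\end{proof}

The third lemma is the key step. For $\delta\in(0,1)$ put
\[
  \theta=\sqrt{5/(4\delta)},\qquad A=F+\theta,\qquad
  B=\sqrt{1+\beta}\,F,\qquad D=B+\theta .
\]

\begin{lemma}\label{lem:energy}
If $M\ge12$ and $\rho_N\le\beta$ on $[0,1]$, then with probability at least $1-\delta$,
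\[
  \|Te_N\|_{\mathcal H}\le\min\big\{A\nu^{1/2}+Bd^2,\ D\alpha_N^{1/2}\big\}.
\]
\end{lemma}

\begin{proof}
Write $f=s+r$ as in Lemma~\ref{lem:spline}. Then $\Pi Ts=Ts$ and $\Pi(0,r'')=0$. By
\eqref{eq:model}, $(y,0)=Tf-(0,f'')+(\eta,0)$. Inserting this in \eqref{eq:projection}
and subtracting $Tf$, we obtain
\begin{equation}\label{eq:identity}
  Te_N=-(\mathrm{Id}-\Pi)Tr-\Pi(0,s'')+\Pi(\eta,0).
\end{equation}
The first two terms are orthogonal. Hence the squared norm of their sum is at most
\[
  |r|_N^2+\alpha_N\|r''\|^2+\alpha_N\|s''\|^2
  =|r|_N^2+\alpha_NF^2\le\big(\nu+(1+\beta)d^4\big)F^2 .
\]
For the third term, take an orthonormal basis $(v^k,w^k)$, $1\le k\le M+3$, of $TV_M$.
Since the $\eta_i$ are uncorrelated and $N^{-1}\sum_i(v_i^k)^2\le1$,
\[
  \mathbb E\|\Pi(\eta,0)\|_{\mathcal H}^2
  =\sum_k\mathbb E\Big(\frac1N\sum_i\eta_iv_i^k\Big)^2
  =\frac{\sigma^2}{N^2}\sum_{k,i}(v_i^k)^2
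  \le\frac{(M+3)\sigma^2}{N}\le\frac54\,\nu .
\]
By Markov's inequality, $\|\Pi(\eta,0)\|_{\mathcal H}\le\theta\nu^{1/2}$ with probability
at least $1-\delta$. On this event
\[
  \|Te_N\|_{\mathcal H}\le F\sqrt{\nu+(1+\beta)d^4}+\theta\nu^{1/2},
\]
and the right side is at most each of the two stated bounds.
\end{proof}

\subsection{Error bounds on an admissible interval}

The constants of \cite{ZCZ} are expressed through a Sobolev constant $K_\sigma$. By
definition, this is any number such that, for all $u\in W^{2,2}(I')$,
\begin{equation}\label{eq:sobolev}
  \|u'\|_{I'}^2\le K_\sigma\big(\epsilon^{-2}\|u\|_{I'}^2+\epsilon^2\|u''\|_{I'}^2\big),
  \qquad 0<\epsilon\le\max\{\sqrt\sigma,|I'|\}.
\end{equation}
Appendix~\ref{app:sobolev} derives such a number from \eqref{eq:secant}. The following
is \cite[Theorem~3.16]{ZCZ}, where $\beta$ and $\gamma$ are called $\beta_N$ and
$\gamma_N$.

\begin{theorem}\label{thm:main}
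Let $f\in W^{2,2}(0,1)$, $N\ge M$ and $\delta\in(0,1)$. Let $I'$ be admissible, and
assume that $\rho_N\le\beta$ on $[0,1]$ and $\rho_N\ge\gamma>0$ on $I'$. Then with
probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\begin{split}
  \|e_N\|_{I'}&\le C_1\Big(\frac{M\sigma^2}{N}\Big)^{1/2}+C_2M^{-2},\\
  \|e_N'\|_{I'}&\le C_3\Big(\frac{M\sigma^2}{N}\Big)^{1/4}+C_4M^{-1},
\end{split}
\end{equation}
where, with $K_*=32$,
\begin{align*}
  C_1&=2\gamma^{-1/2}F+4(\gamma\delta)^{-1/2},\\
  C_2&=F\sqrt{\frac{9\beta+8}{2\gamma}+36K_*^2\beta+64K_*^2}+4K_*\delta^{-1/2},\\
  C_3&=K_\sigma^{1/2}\Big(F\sqrt{4\gamma^{-1}+\tfrac94\beta+4}
        +\delta^{-1/2}\sqrt{16\gamma^{-1}+1}\Big),\\
  C_4&=K_\sigma^{1/2}\Big(F\sqrt{\frac{9\beta+8}{8K_*\gamma}+18K_*\beta+32K_*}
        +2\sqrt{2K_*}\,\delta^{-1/2}\Big).
\end{align*}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:energy}. For any $\kappa,\lambda\ge0$,
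\begin{equation}\label{eq:weights}
\begin{split}
  \big(\kappa^2|e_N|_N^2+\lambda^2\|e_N''\|^2\big)^{1/2}
  &\le\max\{\kappa,\lambda\alpha_N^{-1/2}\}\,\|Te_N\|_{\mathcal H}\\
  &\le\max\big\{\kappa(A\nu^{1/2}+Bd^2),\ \lambda D\big\}.
\end{split}
\end{equation}
Lemma~\ref{lem:sampling}, followed by \eqref{eq:weights} with $\kappa=2\gamma^{-1/2}$ and
$\lambda=22d^2$, gives
\begin{equation}\label{eq:function}
  \|e_N\|_{I'}\le\max\big\{2\gamma^{-1/2}(A\nu^{1/2}+Bd^2),\ 22Dd^2\big\}.
\end{equation}

For the derivative take $\epsilon=\max\{\frac{\sqrt3}2\nu^{1/4},12d\}$. This is allowed
in \eqref{eq:sobolev}, because $\nu\le\sigma^2$ and $12d\le|I'|$. By \eqref{eq:sobolev}
and Lemma~\ref{lem:sampling},
\[
  \|e_N'\|_{I'}^2\le K_\sigma\big(\kappa^2|e_N|_N^2+\lambda^2\|e_N''\|^2\big),
  \qquad \kappa^2=\frac3{\gamma\epsilon^2},\quad
  \lambda^2=\epsilon^2+\frac{455d^4}{\epsilon^2}.
\]
Here $\kappa\nu^{1/2}\le2\gamma^{-1/2}\nu^{1/4}$, $\kappa d\le\frac16\gamma^{-1/2}$ and
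$\lambda^2\le\frac34\nu^{1/2}+148d^2$. So \eqref{eq:weights} gives
\begin{equation}\label{eq:derivative}
  \|e_N'\|_{I'}\le K_\sigma^{1/2}\max\Big\{\gamma^{-1/2}\big(2A\nu^{1/4}+\tfrac16Bd\big),\
  D\big(\tfrac{\sqrt3}2\nu^{1/4}+13d\big)\Big\}.
\end{equation}

Finally, comparing the coefficients of $F$ and of $\delta^{-1/2}$ separately shows that
\begin{align*}
  C_1&\ge2\gamma^{-1/2}A, &
  C_2&\ge\max\{2\gamma^{-1/2}B,\ 22D\},\\
  K_\sigma^{-1/2}C_3&\ge\max\{2\gamma^{-1/2}A,\ \tfrac{\sqrt3}2D\}, &
  K_\sigma^{-1/2}C_4&\ge\max\{\tfrac16\gamma^{-1/2}B,\ 13D\}.
\end{align*}
Thus \eqref{eq:function} and \eqref{eq:derivative} imply \eqref{eq:main}.
\end{proof}

\subsection{Convergence rates for random observation points}

\begin{assumption}\label{ass:random}
The points $x_1,\dots,x_N$ are independent with a common density $\rho$ on $[0,1]$, and
the vector $(x_i)$ is independent of $\eta$. Moreover $\rho\le\beta$ on $[0,1]$, and
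$\rho\ge\gamma>0$ on an admissible interval $I'$.
\end{assumption}

In \cite{ZCZ} the indicator function is controlled by the
Dvoretzky--Kiefer--Wolfowitz inequality. Chernoff's exponential moment method
\cite{Chernoff} is enough, and it gives more.

\begin{lemma}\label{lem:histogram}
Under Assumption~\ref{ass:random}, we have $\rho_N\le2\beta$ on $[0,1]$ and
$\rho_N\ge\gamma/2$ on $I'$, except on an event of probability at most
$2(\gamma d)^{-1}e^{-N\gamma d/8}$.
\end{lemma}

\begin{proof}
The count $N_j$ is binomial with parameters $N$ and $\pi_j=\int_{I_j}\rho\le\beta d$.
With $m=N\beta d$, Markov's inequality gives
\[
  \mathbb P(N_j\ge2m)\le\frac{\mathbb E[N_j2^{N_j}]}{2m\,4^m}
  =\frac{N\pi_j(1+\pi_j)^{N-1}}{m\,4^m}
  \le\frac{\pi_j}{\beta d}\Big(\frac e4\Big)^{N\beta d}.
\]
For $p<j\le q$ we have $\pi_j\ge\gamma d$. So there are at most $(\gamma d)^{-1}$ such
indices, and each satisfies
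\[
  \mathbb P(N_j\le N\gamma d/2)\le2^{N\gamma d/2}\,\mathbb E[2^{-N_j}]
  =2^{N\gamma d/2}(1-\pi_j/2)^N\le\Big(\frac2e\Big)^{N\gamma d/2}.
\]
Add these bounds, using $\sum_j\pi_j=1$, $\beta\ge\gamma$, and
$\max\{e/4,\sqrt{2/e}\}\le e^{-1/8}$.
\end{proof}

\begin{theorem}\label{thm:random}
Under Assumption~\ref{ass:random}, let $f\in W^{2,2}(0,1)$, $\delta\in(0,1)$ and
\begin{equation}\label{eq:size}
  N\ge\max\Big\{M,\ \frac8{\gamma d}\ln\frac4{\gamma d\delta}\Big\}.
\end{equation}
Then \eqref{eq:main} holds with probability at least $1-\delta$, with the constants
$C_1,\dots,C_4$ evaluated at $(2\beta,\gamma/2,\delta/2)$ in place of
$(\beta,\gamma,\delta)$.
\end{theorem}

\begin{proof}
By \eqref{eq:size}, the exceptional event of Lemma~\ref{lem:histogram} has probability at
most $\delta/2$. Conditionally on the points, the noise still satisfies \eqref{eq:model}.
Outside the exceptional event, Theorem~\ref{thm:main} therefore applies with parameters
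$(2\beta,\gamma/2,\delta/2)$, and its conclusion fails with conditional probability at
most $\delta/2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:random} contains \cite[Theorem~3.21]{ZCZ}. The constants are exactly
the $C_1',\dots,C_4'$ given there. The hypothesis there is $N\ge\max\{M,8t^2L\}$, where
$t=(\gamma d)^{-1}\ge1$ and $L=\ln(4/\delta)\ge1$. It implies \eqref{eq:size}, since
$\ln t+L\le t-1+L\le tL$. If $\rho$ is bounded below on all of $[0,1]$, the choice
$M\sim N^{1/5}$ recovers the rates $\|e_N\|=O_p(N^{-2/5})$ and $\|e_N'\|=O_p(N^{-1/5})$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The error bounds of \cite{ZCZ} follow from two elementary facts. The projection identity
\eqref{eq:identity} bounds the error at the observation points and its second derivative
together, and the noise enters it only through $\dim V_M$. The secant inequality
\eqref{eq:secant} supplies the approximation estimate and carries the bound over to any
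admissible interval on which the indicator function is positive.

\appendix

\section{The Sobolev constant}\label{app:sobolev}

Inequality \eqref{eq:sobolev} is standard \cite[Theorem~5.2]{Adams}. We include a proof
so that no step rests on a quoted result.

\begin{proposition}
Inequality \eqref{eq:sobolev} holds with $K_\sigma=26\max\{1,\sigma|I'|^{-2}\}$.
\end{proposition}

\begin{proof}
Suppose first that $\epsilon\le|I'|$, and let $h=\epsilon/2$. Put $x^*=x+h$ on the left
half of $I'$ and $x^*=x-h$ on the right half. Let $W_x$ be the segment joining $x$ to
$x^*$. By \eqref{eq:secant},
\[
  |u'(x)|\le h^{-1}\big(|u(x)|+|u(x^*)|\big)+h^{1/2}\|u''\|_{W_x}.
\]
We have $\int_{I'}u^2(x^*)\,dx\le2\|u\|_{I'}^2$. Also
$\int_{I'}\|u''\|_{W_x}^2\,dx\le2h\|u''\|_{I'}^2$, because $t\in W_x$ forces
$|x-t|\le h$. Taking $L^2(I')$ norms,
\[
  \|u'\|_{I'}\le(1+\sqrt2)h^{-1}\|u\|_{I'}+\sqrt2\,h\|u''\|_{I'}
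  \le5\epsilon^{-1}\|u\|_{I'}+\epsilon\|u''\|_{I'}.
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:sobolev} with the constant $26$. If
$|I'|<\epsilon\le\sqrt\sigma$, apply this case with $|I'|$ in place of $\epsilon$, and use
$|I'|^{-2}\le\sigma|I'|^{-2}\epsilon^{-2}$ and $|I'|^2\le\epsilon^2$.
\end{proof}

\end{document}
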